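# An Antipodal-Set Characterization of Embedding Dimension in Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding replaces a discrete loss by a convex loss on $\mathbb R^d$ that takes the same values at selected points and has the same Bayes risk. We study the least possible $d$ for $n$-class classification with abstention cost $\alpha$. At $\alpha=1/2$ and $n\ge5$, this embedding dimension was known only to lie between $3$ and $\lceil\log_2 n\rceil$. For $\alpha>1/2$, the best upper bound was $n-1$. We show that it equals $\lceil\log_2 n\rceil$ at $\alpha=1/2$ and is $\Theta(\log n)$ for every fixed $\alpha\in(0,1)$. We also determine the dependence on the cost, up to absolute constants for $\alpha\le1/2$ and up to a factor $O(\log k)$ for $\alpha>1/2$, where $k=\lceil1/(1-\alpha)\rceil$. The proofs relate embeddings to antipodal sets of higher rank. Our main construction gives such sets in dimension $O(k\log k\,\log(2n/k))$, nearly matching the volume lower bound.

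## 1 Introduction

Convex surrogates are the standard way to learn under a discrete loss. A surrogate on $\mathbb R^d$ requires the learner to fit $d$ real-valued functions, so its dimension matters when there are many labels. Finocchiaro et al. (2024) develop a general design method: place each prediction at a point of $\mathbb R^d$, keep its loss values, and extend them convexly. The least $d$ for which this preserves the optimal predictions is the *embedding dimension* (Finocchiaro et al., 2020).

A leading example is classification with a reject option. Ordinary classification needs $n-1$ dimensions. If the classifier may abstain at cost $\alpha\le1/2$, the binary encoded predictions (BEP) surrogate of Ramaswamy et al. (2015) needs only $\lceil\log_2n\rceil$.

This leaves two questions about embeddings. The first is whether the logarithm is necessary. Finocchiaro et al. (2020) rule out dimension two for $\alpha=1/2$ and $n\ge5$, and we know of no published lower bound that grows with $n$. The second is whether a saving is possible for $\alpha>1/2$, a range that Ramaswamy et al. (2015) leave open and suspect to be fundamentally harder. We answer both questions affirmatively.

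**Contributions.**

1. We characterize the embedding dimension of the abstain loss, up to an additive one, by a geometric condition on $n$ points. A volume argument then shows that BEP has exactly the optimal dimension at $\alpha=1/2$.
2. For $\alpha>1/2$ we construct polyhedral embeddings of dimension $O(k\log k\,\log(2n/k))$ and prove the lower bound $\Omega(k\log(2n/k))$. The surrogates satisfy a linear regret bound with constant $k$, independent of $n$.
3. For $\alpha\le1/2$ we show that the dimension is $\Theta(1+\log n/\log(1/\alpha))$, and we find the leading constant as $\alpha\to0$.

## 2 Related work

**Prediction dimension of convex surrogates.** Ramaswamy and Agarwal (2016) introduce the convex calibration dimension and bound it below using feasible subspaces. Finocchiaro et al. (2021) strengthen this method using flats contained in level sets. Embeddings form a special class of calibrated surrogates. Every loss on $n$ labels has a polyhedral embedding in dimension $n-1$, and embeddings are characterized by equality of Bayes risks (Finocchiaro et al., 2020, 2024). Calibrated polyhedral surrogates have linear regret bounds (Frongillo and Waggoner, 2021). Our lower bounds apply to all convex embeddings. They make no claim about calibrated surrogates that are not embeddings.

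**Antipodal sets and sparse recovery.** Danzer and Grünbaum (1962) prove by a volume argument that a pairwise antipodal set in $\mathbb R^d$ has at most $2^d$ points. Lami et al. (2023) study the $k$-wise analogue as a model of memory. Naszódi et al. (2023) call it antipodality of rank $k-1$, extend the volume argument to it, and construct exponentially large examples from perfect hash families. Our Lemma 3 is their volume argument with an arbitrary homothety ratio.

Combined with our reduction, their construction already gives logarithmic dimension for fixed $\alpha$. However, a perfect hash family yields a cover-free family, so this approach uses $\Omega(k^2\log n/\log k)$ coordinates for large $n$ (D'yachkov and Rykov, 1982). Theorem 1 brings the dependence on $k$ down to nearly linear.

Its proof borrows several tools:

- Upper estimates from hash buckets come from the count-min sketch (Cormode and Muthukrishnan, 2005).
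- Our collision count follows the analysis of expander sketches (Berinde et al., 2008; Indyk and Ružić, 2008).
- Gilbert et al. (2017) and Larsen et al. (2016) link hash values along the edges of an expander to speed up decoding. We use such links to obtain one-sided linear *lower* estimates.
- The pruning of an expander after vertex deletions is standard; see Upfal (1994).

## 3 Framework of polyhedral embeddings

**Loss definition and assumptions.** The labels are $[n]$, and $\Delta_n$ is the set of distributions on them. For $\alpha\in(0,1)$, the abstain loss (Chow, 1970) has reports $[n]\cup\{\bot\}$ and values

$$\ell(t,y)=\mathbf 1[t\ne y]\quad(t\in[n]),\qquad \ell(\bot,y)=\alpha .$$

Put $\theta=1-\alpha$ and $k=\lceil1/\theta\rceil\ge2$. The Bayes risk is

$$\underline\ell(p)=\min_t\sum_yp_y\ell(t,y)=1-\max\{\theta,\|p\|_\infty\}.$$

We assume $n>1/\theta$, since otherwise abstaining is never needed. Then $n\ge k$, and the loss is *non-redundant*: every report is the unique optimum for some $p$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants.

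**Embeddings.** A surrogate is a map $L:\mathbb R^d\to\mathbb R_+^n$. It is convex if every $L_y$ is convex, and polyhedral if every $L_y$ is a maximum of finitely many affine functions. It *embeds* a non-redundant finite loss $\ell$ at distinct points $(v_t)$ if

1. $L_y(v_t)=\ell(t,y)$ for all $t$ and $y$, and
2. for every $p\in\Delta_n$, the point $v_t$ minimizes $p\cdot L$ exactly when $t$ is optimal for $p$.

We write $\operatorname{edim}(n,\alpha)$ for the least dimension of a polyhedral embedding of the abstain loss.

## 4 A geometric method for embedding

We first remove the surrogate from the problem. Given points $(v_t)$ with convex hull $K$, define the envelopes

$$E_y(u)=\min\Big\{\sum_t\mu_t\,\ell(t,y):\ \mu\text{ a distribution on reports},\ \sum_t\mu_tv_t=u\Big\},\qquad u\in K.$$

The next lemma is a form of the Bayes-risk criterion of Finocchiaro et al. (2024).

**Lemma 1.** *(Proof in Appendix A.1.) For a non-redundant finite loss $\ell\ge0$, the following are equivalent.*

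- *(a) Some convex surrogate embeds $\ell$ at $(v_t)$.*
- *(b) $p\cdot E(u)\ge\underline\ell(p)$ for all $p\in\Delta_n$ and $u\in K$.*
- *(c) Some polyhedral surrogate embeds $\ell$ at $(v_t)$.*

For the abstain loss, the envelopes depend on how much weight one label can receive in a convex combination.

**Definition 1.** Let $w_1,\dots,w_n\in\mathbb R^d$ have convex hull $W$. For $w\in W$, put

$$m_y(w)=\max\Big\{\mu_y:\ \mu\in\Delta_n,\ \sum_x\mu_xw_x=w\Big\}.$$

The points are *$j$-distinguishable* if $\sum_{y\in S}m_y(w)\le1$ for all $w\in W$ and all $S\subseteq[n]$ with $|S|\le j$. Let $d_j(n)$ be the least dimension that contains $n$ such points.

Equivalently, for any $j$ of the points, some affine map sends $W$ into a simplex with $j$ vertices and sends those points onto the vertices (Appendix A.1). This is antipodality of rank $j-1$.

**Lemma 2.** *(Proof in Appendix A.1.) Consider the condition*

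$$\sum_yp_y\,m_y(w)\le\max\{\theta,\|p\|_\infty\}\qquad\text{for all }p\in\Delta_n,\ w\in W.\tag{1}$$

- *(a) The label points $v_1,\dots,v_n$ of every convex embedding of the abstain loss satisfy (1).*
- *(b) If $n$ points in $\mathbb R^d$ satisfy (1), then $\operatorname{edim}(n,\alpha)\le d+1$.*
- *(c) Points that are $k$-distinguishable satisfy (1), and points that satisfy (1) are $\lfloor1/\theta\rfloor$-distinguishable.*

*In particular, $d_{\lfloor1/\theta\rfloor}(n)\le\operatorname{edim}(n,\alpha)\le d_k(n)+1$.*

A lower bound now follows by shrinking $W$ towards each of the $n$ points.

**Lemma 3.** *(Proof in Appendix A.2.) If $n$ points in $\mathbb R^d$ satisfy (1) for every $p$ that is uniform on $k$ labels, then $n\alpha^d\le k-1$.*

Our main construction shows that this bound is nearly attained.

**Theorem 1.** *(Proof in Appendix A.3.) For all integers $2\le k\le n$,*

$$d_k(n)\le C\,k\log k\,\log(2n/k).$$

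The difficulty is that each label may attain $m_y(w)$ with a different representation of $w$. The usual $\ell_1$ recovery guarantee controls only one representation at a time. We therefore bound the whole range of each label's weight.

Hash buckets show that a weight can rise only if the weights of colliding labels fall. The colliding labels may themselves belong to $S$, so we must also limit how far a weight can fall. Linking the buckets along an expander provides this second bound, and the two bounds together give a contraction.

**Theorem 2.** *(Proof in Appendix A.5.) Let $\alpha\in(0,1)$, $n>1/(1-\alpha)$ and $k=\lceil1/(1-\alpha)\rceil$.*

*(i) If $\alpha=1/2$, then $\operatorname{edim}(n,\alpha)=\lceil\log_2n\rceil$.*

*(ii) If $\alpha\le1/2$, then*

$$\max\Big\{1,\frac{\log n}{\log(1/\alpha)}\Big\}\le\operatorname{edim}(n,\alpha)\le C\Big(1+\frac{\log n}{\log(1/\alpha)}\Big).$$

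*(iii) If $\alpha>1/2$, then*

$$c\,k\log(2n/k)\le\operatorname{edim}(n,\alpha)\le C\,k\log k\,\log(2n/k).$$

*The lower bounds hold for all convex embeddings, polyhedral or not.*

**Statistical and computational cost.** Lowering the dimension introduces no dependence on $n$ into the regret bound.

**Proposition 1.** *(Proof in Appendix A.6.) Every convex embedding $L$ of the abstain loss has a measurable link $\psi:\mathbb R^d\to[n]\cup\{\bot\}$ such that, for all $p$ and $u$,*

$$\sum_yp_y\ell(\psi(u),y)-\underline\ell(p)\le k\Big(p\cdot L(u)-\min_{u'}p\cdot L(u')\Big).$$

Averaging over inputs gives the same inequality between excess risks. The saving is in the number of functions to be learned. Evaluating our surrogate still requires a linear program with $n+1$ mixture weights, and the constant in Theorem 1 is large.

**What happens when abstaining is cheap?** As $\alpha\to0$, the volume bound loses a factor of two, and spherical codes become asymptotically optimal.

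**Proposition 2.** *(Proof in Appendix A.4.) For $\alpha<1/5$,*

$$\frac{2\log n}{\log(C/\alpha)}\le\operatorname{edim}(n,\alpha)\le\frac{2\log n}{\log\big((1-\alpha)/(4\alpha)\big)}+3.$$

**What happens for set-valued predictions?** A classifier can also express uncertainty by reporting a set of labels and paying for its size (Sadinle et al., 2019). The same points embed this problem.

**Proposition 3.** *(Proof in Appendix A.6.) Let $\ell(A,y)=\mathbf 1[y\notin A]+\theta|A|$, with reports $A\subseteq[n]$ of size less than $1/\theta$. Its embedding dimension lies between $\log(n/(k-1))/\log(1/\alpha)$ and $d_k(n)+1$.*

## 5 Conclusion

Lemma 2 turns embeddings of the abstain loss into a question about antipodal sets. With the construction in Theorem 1, it shows that the embedding dimension is logarithmic in the number of labels at every fixed cost, including costs above $1/2$. At cost $1/2$, binary encoding is exactly optimal. Our bounds match up to constants whenever $\alpha$ stays bounded away from one. As $\alpha\to1$ they differ by a factor $O(\log k)$, and we do not know whether this factor is necessary.

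## Appendix A. Proofs

### A.1 Characterizing embeddings

*Proof (Lemma 1).* Clearly (c) implies (a). Under (a), convexity gives $L_y\le E_y$ on $K$. The minimum of $p\cdot L$ is attained at an embedded optimal report, so it equals $\underline\ell(p)$. This gives (b).

Assume (b). Each $E_y$ is convex and piecewise affine on the polytope $K$. Let $\Lambda$ be a common Lipschitz constant for the $\ell_1$ norm, and define

$$L_y(u)=\min_{u'\in K}\big\{E_y(u')+2\Lambda\|u-u'\|_1\big\},\qquad u\in\mathbb R^d.$$

This function is nonnegative and polyhedral. Let $u_0$ be a point of $K$ nearest to $u$ in the $\ell_1$ norm. Every $u'\in K$ satisfies $\|u'-u_0\|_1\le2\|u-u'\|_1$, so $L_y(u)\ge E_y(u_0)$ for all $y$. Hence $p\cdot L\ge\underline\ell(p)$ everywhere.

We also have $L_y(v_t)\le\ell(t,y)$. By non-redundancy and continuity, $t$ is optimal for some $p$ with full support. For this $p$,

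$$\underline\ell(p)\le p\cdot L(v_t)\le\sum_yp_y\ell(t,y)=\underline\ell(p),$$

so $L_y(v_t)=\ell(t,y)$ for every $y$. It follows that $\min p\cdot L=\underline\ell(p)$ for all $p$, which gives the second embedding condition. The points $v_t$ are distinct because their loss vectors are. ∎

*Proof (Lemma 2).* (a) Representations that use only label points give $E_y(w)\le1-m_y(w)$ on $W$. Now apply Lemma 1(b).

(b) Put $v_y=(w_y,0)$ and $v_\bot=(0,1)$. A point of their hull has the form $u=((1-s)w,s)$ with $w\in W$ and $s\in[0,1]$. Every representation of $u$ gives weight $s$ to $\bot$, so

$$E_y(u)=s\alpha+(1-s)(1-m_y(w)).$$

By (1), $p\cdot E(u)\ge s\alpha+(1-s)\underline\ell(p)\ge\underline\ell(p)$. Lemma 1 applies.

(c) For $k$-distinguishable points, the $k$ largest of the nonnegative numbers $m_y(w)$ sum to at most one. Therefore

$$\sum_y\pi_ym_y(w)\le1\qquad\text{whenever }\pi\in[0,1]^n\text{ and }\sum_y\pi_y\le k.\tag{2}$$

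Taking $\pi=p/\max\{\theta,\|p\|_\infty\}$ gives (1). For the second claim, apply (1) to the uniform distribution on a set of size at most $1/\theta$. ∎

**Affine majorants.** We record two facts. First, an affine function that is nonnegative on $W$ and at least one at $w_y$ majorizes $m_y$ on $W$.

Second, let $\lambda_y>0$ for $y\in S$, and let $\gamma$ be the maximum of $\sum_{y\in S}\lambda_ym_y$ on $W$. Then there are affine functions $f_y$ with

$$f_y\ge m_y\ \text{ on }W,\qquad\sum_{y\in S}\lambda_yf_y\equiv\gamma.\tag{3}$$

To see this, extend each $m_y$ by $-\infty$ outside $W$. For polyhedral concave functions with a common nonempty domain, the superdifferential of the sum is the sum of the superdifferentials (Rockafellar, 1970, Theorem 23.8). At a maximizer we can thus choose supergradients whose weighted sum is zero. The corresponding supporting affine functions satisfy (3).

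Taking $\lambda_y=1$, these two facts prove the equivalence stated after Definition 1.

### A.2 The volume bound

*Proof (Lemma 3).* Since $1/k\le\theta$, the hypothesis implies that no $w\in W$ has $m_y(w)>\theta$ for $k$ different labels. In particular, $W$ is not a single point. We take interiors and volumes in its affine hull, of dimension $d'\le d$.

Let $W_y=\theta w_y+\alpha W\subseteq W$. An interior point of $W_y$ has the form $w=\theta w_y+\alpha w'$ with $w'$ interior to $W$. Some representation of $w'$ gives positive weight to $w_y$, so $m_y(w)>\theta$.

Thus every point lies in the interiors of at most $k-1$ of the sets $W_y$. Comparing volumes gives $n\alpha^{d'}\le k-1$, and $\alpha^d\le\alpha^{d'}$. ∎

### A.3 Constructing distinguishable points

We prove Theorem 1. If $n\le2k$, the vertices of a simplex suffice, so assume $n>2k$.

There are absolute constants $\eta\in(0,1]$ and $D_0$ with the following property (Bollobás, 1988). For every even $D\ge D_0$, some $3$-regular graph on $[D]$ has at least $\eta|A|$ edges leaving every vertex set $A$ with $|A|\le D/2$. Set

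$$\beta=\frac\eta{24},\qquad\varepsilon=\frac{\beta^2}{12},\qquad q=\Big\lceil\frac{2e^2k}\varepsilon\Big\rceil,\qquad b=\lceil16\log q\rceil.$$

Let $D$ be the least even integer with $D\ge D_0$ and $\varepsilon D\ge\log(n/(2k))+2$. Fix such a graph on $[D]$, and write $\operatorname{cut}(A,B)$ for the number of edges between disjoint sets $A$ and $B$.

**Step 1: hash functions and points.** There are maps $h_1,\dots,h_D:[n]\to[q]$ such that

$$\sum_{i=1}^D|h_i(X)|\ge(1-\varepsilon)D|X|\qquad\text{whenever }|X|\le2k.\tag{4}$$

Choose all values independently and uniformly. Fix $X$ of size $s\le2k$ and reveal its $sD$ hash values one by one. Each repeats an earlier value of the same hash function with conditional probability at most $s/q$. With $j=\lceil\varepsilon sD\rceil$, the probability that (4) fails for $X$ is at most

$$\binom{sD}{j}\Big(\frac sq\Big)^j\le\Big(\frac{es}{\varepsilon q}\Big)^j\le\Big(\frac s{2ek}\Big)^{\varepsilon sD}.$$

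There are at most $(en/s)^s$ such sets, and

$$\frac{en}s\Big(\frac s{2ek}\Big)^{\varepsilon D}\le\frac n{2k}\,e^{-(\varepsilon D-1)}\le e^{-1}.$$

The total failure probability is at most $\sum_{s\ge1}e^{-s}<1$. Fix maps satisfying (4). Applied to pairs, (4) shows that two distinct labels agree under at most $2\varepsilon D\le D/4$ of the maps.

Also fix a code $\kappa:[q]\to\{0,1\}^b$ whose words have pairwise Hamming distance at least $b/4$. A random code has this property with positive probability, since each pair fails with probability at most $e^{-b/8}\le q^{-2}$.

The point $w_x$ has the coordinates

$$\mathbf 1[h_i(x)=\sigma]\qquad\text{and}\qquad\mathbf 1[h_i(x)=\sigma]\,\kappa_s(h_j(x)),$$

for all $i\in[D]$, $\sigma\in[q]$, $s\in[b]$ and neighbours $j$ of $i$. The dimension is

$$Dq(1+3b)=O\big(k\log k\,\log(2n/k)\big).$$

Let $V$ be the linear span of these coordinates, viewed as functions of $x\in[n]$.

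**Step 2: pruning the graph.**

**Lemma 4.** *For every $B\subseteq[D]$ with $|B|\le\beta D$, there is a nonempty $I\subseteq[D]\setminus B$ such that $\operatorname{cut}(A,I\setminus A)\ge\eta|A|/2$ for all $A\subseteq I$ with $|A|\le D/4$.*

*Proof.* Choose a largest set $P\subseteq[D]\setminus B$ satisfying

$$|P|\le D/2,\qquad\operatorname{cut}\big(P,[D]\setminus(B\cup P)\big)\le\eta|P|/2.$$

The empty set qualifies, so $P$ exists. Expansion gives $\eta|P|\le\eta|P|/2+3|B|$, and hence $|P|\le D/4$. Thus $I=[D]\setminus(B\cup P)$ is nonempty.

Let $A\subseteq I$ be nonempty with $|A|\le D/4$. Then $|P\cup A|\le D/2$, so the maximality of $P$ gives $\operatorname{cut}(P\cup A,I\setminus A)>\eta(|P|+|A|)/2$. At most $\eta|P|/2$ of these edges have an endpoint in $P$. ∎

**Step 3: upper and lower estimators.** Fix a label $z$ and a set $I$ given by Lemma 4. Define

$$f(x)=\frac1{|I|}\sum_{i\in I}\mathbf 1[h_i(x)=h_i(z)].$$

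Then $f\in V$, $f\ge0$ and $f(z)=1$.

**Lemma 5.** *There is $g\in V$ with $g(z)=1$ and $-f(x)/\beta\le g(x)\le0$ for all $x\ne z$.*

*Proof.* For an ordered pair $(i,j)$ of neighbours in $I$, put

$$\chi_{ij}(x)=\mathbf 1[h_i(x)=h_i(z)]\cdot\frac{\|\kappa(h_j(x))-\kappa(h_j(z))\|_1}{b}.$$

The Hamming distance to a fixed word is affine in the bits of the other word, so $\chi_{ij}\in V$. Summing over all such ordered pairs, let

$$g=f-\frac8{\eta|I|}\sum_{(i,j)}\chi_{ij}.$$

Every $\chi_{ij}$ vanishes at $z$, so $g(z)=1$.

For $x\ne z$, let $A=\{i\in I:h_i(x)=h_i(z)\}$. Then $|A|\le D/4$ and $f(x)=|A|/|I|$. Every edge from $i\in A$ to $j\in I\setminus A$ has $\chi_{ij}(x)\ge1/4$. By Lemma 4, $\sum\chi_{ij}(x)\ge\eta|A|/8$, so $g(x)\le0$. Also $\sum\chi_{ij}(x)\le3|A|$, so $g(x)\ge-(24/\eta)f(x)=-f(x)/\beta$. ∎

**Step 4: counting collisions.** For $\nu\in\mathbb R_+^n$, let

$$N_i(z)=\sum_{x\ne z:\ h_i(x)=h_i(z)}\nu_x.$$

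Let $\tau_z$ be the $(\lfloor\beta D\rfloor+1)$-th largest of $N_1(z),\dots,N_D(z)$. More than $\beta D$ of these numbers are at least $\tau_z$, and at most $\beta D$ exceed it.

**Lemma 6.** *If $|S|\le k$, then $\sum_{z\in S}\tau_z\le\beta\|\nu\|_1/2$.*

*Proof.* Write $T=\sum_{z\in S}\tau_z$. Sort the labels outside $S$ by decreasing $\nu_x$, and cut them into consecutive blocks $X_0,X_1,\dots$ of size $k$, the last possibly smaller.

Put $\omega_x=\nu_x+\tau_x$ on $S$ and $\omega_x=\nu_x$ on $X_0$. Order $S\cup X_0$ by decreasing $\omega_x$. For $x\in S\cup X_0$, call $(x,i)$ a *repeat* if an earlier label in this order has the same value under $h_i$. Let $r(x)$ be the number of repeats at $x$. By (4), the first $s$ labels have at most $\varepsilon Ds$ repeats in total, for every $s$. Summation by parts gives

$$\sum_{x\in S\cup X_0}r(x)\,\omega_x\le\varepsilon D\sum_{x\in S\cup X_0}\omega_x\le\varepsilon D(\|\nu\|_1+T).\tag{5}$$

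By the definition of $\tau_z$,

$$\beta DT\le\sum_{z\in S}r(z)\tau_z+\sum_{\substack{z\in S,\ i\in[D]\\(z,i)\text{ not a repeat}}}N_i(z).\tag{6}$$

The pairs in the last sum have distinct buckets $(i,h_i(z))$. If another label $x\in S\cup X_0$ lies in such a bucket, then $(x,i)$ is a repeat. The labels of $S\cup X_0$ therefore contribute at most $\sum_xr(x)\nu_x$ to that sum.

Now let $l\ge1$. Applying (4) to $S\cup X_l$ shows that at most $2\varepsilon Dk$ pairs $(x,i)$ have $x\in X_l$ and $h_i(x)\in h_i(S)$. Each such $x$ has $\nu_x\le\frac1k\sum_{x'\in X_{l-1}}\nu_{x'}$. Together, the blocks with $l\ge1$ contribute at most $2\varepsilon D\|\nu\|_1$.

Combining these bounds with (5) and (6) gives $\beta T\le\varepsilon T+3\varepsilon\|\nu\|_1$. Since $\varepsilon\le\beta/2$, we obtain $T\le6\varepsilon\|\nu\|_1/\beta=\beta\|\nu\|_1/2$. ∎

**Step 5: the contraction.**

*Proof (Theorem 1).* Fix $w\in W$ and $S$ with $|S|\le k$. Fix one representation $\mu^0\in\Delta_n$ of $w$. For $z\in S$, let $\rho_z$ be the maximum of $|\mu_z-\mu^0_z|$ over all representations $\mu$ of $w$. Define

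$$\nu_x=\rho_x\quad(x\in S),\qquad\nu_x=\mu^0_x\quad(x\notin S).$$

For every representation $\mu$, the difference $\delta=\mu-\mu^0$ is orthogonal to $V$ and satisfies $-\delta_x\le\nu_x$ for all $x$.

Fix $z\in S$, and define $N_i(z)$ and $\tau_z$ from this $\nu$. Apply Lemma 4 to $B=\{i:N_i(z)>\tau_z\}$, and take $f$ and $g$ from Step 3. Since $I$ avoids $B$,

$$\sum_{x\ne z}f(x)\nu_x=\frac1{|I|}\sum_{i\in I}N_i(z)\le\tau_z.$$

Orthogonality of $\delta$ to $f$ and to $g$ now gives

$$\delta_z=\sum_{x\ne z}f(x)(-\delta_x)\le\tau_z,\qquad-\delta_z=\sum_{x\ne z}(-g(x))(-\delta_x)\le\frac{\tau_z}\beta.$$

These bounds hold for every representation, so $\rho_z\le\tau_z/\beta$. By Lemma 6,

$$\sum_{z\in S}\rho_z\le\frac12\|\nu\|_1=\frac12\sum_{z\in S}\rho_z+\frac12\sum_{x\notin S}\mu^0_x.$$

Hence $\sum_{z\in S}\rho_z\le\sum_{x\notin S}\mu^0_x$, and

$$\sum_{z\in S}m_z(w)\le\sum_{z\in S}(\mu^0_z+\rho_z)\le1.\qquad∎$$

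### A.4 Small abstention costs

*Proof (Proposition 2). Upper bound.* Let $\lambda=\alpha/\theta<1/4$ and $j=\lceil2\log n/\log(1/(4\lambda))\rceil$. By volume, a maximal $2\sqrt\lambda$-separated subset of the unit ball of $\mathbb R^j$ has at least $(2\sqrt\lambda)^{-j}\ge n$ points. Lift $n$ of them vertically to points $w_y$ on the unit sphere of $\mathbb R^{j+1}$. Distances do not decrease.

The affine function $\varphi_y(w)=(1-\langle w,w_y\rangle)/2$ takes values in $[0,1]$ on $W$. It vanishes at $w_y$, and $\varphi_y(w_z)=\|w_z-w_y\|_2^2/4\ge\lambda$ for $z\ne y$. Thus $m_y\le1-\varphi_y$ and $m_z\le\varphi_y/\lambda$, which gives $m_z\le(1-m_y)/\lambda$.

We verify (1) at a given $w$. It is immediate if every $m_y(w)\le\theta$. Otherwise let $a=m_y(w)>\theta$. Then

$$\sum_zp_zm_z(w)\le p_ya+(1-p_y)\frac{1-a}\lambda.$$

The right side is affine in $a$. It equals $\theta$ at $a=\theta$ and $p_y$ at $a=1$, so (1) holds. Lemma 2(b) gives $\operatorname{edim}(n,\alpha)\le j+2$.

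*Lower bound.* We use the following theorem of Arya et al. (2024), which is needed nowhere else in this paper. Let $W\subset\mathbb R^{d'}$, with $d'\ge2$, be a convex body with centroid at the origin, and let $0<\xi\le1$. Then $W$ is covered by at most $C^{d'}\xi^{-(d'-1)/2}$ centrally symmetric convex bodies, each of which stays inside $(1+\xi)W$ when doubled about its centre.

Take the label points of a convex embedding in $\mathbb R^d$. Work in their affine hull, of dimension $d'$, with the centroid of $W$ at the origin. For $y\ne z$, condition (1) gives $\theta m_y+\alpha m_z\le\theta$, with equality at $w_y$. By (3), there are affine majorants with $\theta f_y+\alpha f_z\equiv\theta$. The function $\varphi=1-f_y=(\alpha/\theta)f_z$ satisfies

$$0\le\varphi\le1\ \text{ on }W,\qquad\varphi(w_y)=0,\qquad\varphi(w_z)\ge\alpha/\theta>\alpha.$$

If $d'=1$, every label point is an endpoint of $W$, so $n=2$ and the bound is immediate.

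Otherwise apply the covering theorem with $\xi=\alpha/2$. We have $\varphi\ge-\xi$ on $(1+\xi)W$, because $\varphi((1+\xi)w)=(1+\xi)\varphi(w)-\xi\varphi(0)$. Suppose one covering body contains both $w_y$ and $w_z$, and let $[a-r,a+r]$ be the range of $\varphi$ on it. Then $a-r\le0$ and $a-2r\ge-\xi$. Hence $r\le\xi$ and $\varphi(w_z)\le a+r\le2\xi=\alpha$, a contradiction.

Each body therefore contains at most one label point. After enlarging $C$, this gives $n\le(C/\alpha)^{d/2}$. ∎

### A.5 The embedding dimension

*Proof (Theorem 2). Lower bounds.* Consider a convex embedding in $\mathbb R^d$. Its points are distinct, so $d\ge1$. Lemmas 2(a) and 3 give

$$d\ge\frac{\log(n/(k-1))}{\log(1/\alpha)}.$$

For $\alpha\le1/2$ we have $k=2$, which proves the lower bounds in (i) and (ii).

For $\alpha>1/2$ we have $k\ge3$ and $\log(1/\alpha)\le\theta/\alpha\le2/(k-1)$. Hence $d\ge(k/3)\log(n/k)$. The label points are also $(k-1)$-distinguishable by Lemma 2(c), so any $k-1$ of them map affinely onto the vertices of a simplex. Thus $d\ge k-2\ge k/3$. Averaging the two bounds gives $d\ge(k/6)\log(2n/k)$.

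*Upper bound in (i).* We verify the BEP surrogate of Ramaswamy et al. (2015). Let $d=\lceil\log_2n\rceil$, choose distinct $v_y\in\{\pm1\}^d$, and put

$$v_\bot=0,\qquad L_y(u)=\tfrac12\max\Big\{0,\ 1-\min_jv_{y,j}u_j\Big\}.$$

The values at the embedded points are those of the abstain loss. Two codewords differ in some coordinate, so $L_y+L_z\ge1$ for $y\ne z$. If every $L_y(u)\ge1/2$, then $p\cdot L(u)\ge1/2\ge\underline\ell(p)$. If instead $a=L_y(u)<1/2$, then

$$p\cdot L(u)\ge p_ya+(1-p_y)(1-a)\ge\min\{1-p_y,1/2\}\ge\underline\ell(p).$$

So $L$ is an embedding.

*Upper bound in (ii).* For $\alpha\le1/25$ we have $(1-\alpha)/(4\alpha)\ge\alpha^{-1/2}$, and the upper bound of Proposition 2 applies. For $1/25<\alpha\le1/2$, note that vertices of a cube are $2$-distinguishable, since a coordinate where two of them differ gives the required affine map. Lemma 2 then gives dimension at most $\lceil\log_2n\rceil+1$.

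*Upper bound in (iii).* Combine Lemma 2 with Theorem 1. ∎

### A.6 Regret and set-valued predictions

*Proof (Proposition 1).* Fix $u$. Since $p\cdot L(u)\ge\underline\ell(p)$ for all $p$, the minimax theorem gives a distribution $\mu$ on reports with

$$\sum_t\mu_t\,\ell(t,y)\le L_y(u)\qquad\text{for all }y.\tag{7}$$

A uniform mixture of $k$ labels has loss at least $1-1/k\ge\alpha$ on every outcome. So if $k$ labels have positive weight, we can move equal mass from each of them to $\bot$ until one weight vanishes, and (7) is preserved. Repeating this leaves at most $k$ reports in the support. One of them has weight at least $1/k$.

Let $\psi(u)$ be the first report, in a fixed order, that has weight at least $1/k$ in some solution of (7). For each report this is a closed condition on $u$, so $\psi$ is measurable. For such a solution $\mu$,

$$p\cdot L(u)-\underline\ell(p)\ge\sum_t\mu_t\Big(\sum_yp_y\ell(t,y)-\underline\ell(p)\Big).$$

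Every term on the right is nonnegative, and $\underline\ell(p)=\min p\cdot L$. Keeping only the term $t=\psi(u)$ proves the claim. ∎

*Proof (Proposition 3).* The set $\{y:p_y>\theta\}$ is an allowed report and is optimal. The Bayes risk is therefore $1-\sum_y(p_y-\theta)_+$. A nonempty report $A$ is uniquely optimal for the uniform distribution on $A$, and $\varnothing$ is uniquely optimal for the uniform distribution on $[n]$. Hence Lemma 1 applies.

For the lower bound, let $w_y$ be the point that embeds $\{y\}$. Then $E_y(w)\le1-m_y(w)+\theta$ on $W$. If $p$ is uniform on $k$ labels, its Bayes risk is $1$, so $\sum_yp_ym_y(w)\le\theta$. Lemma 3 gives the bound.

For the upper bound, take $k$-distinguishable points $w_y$ and put $v_A=\sum_{y\in A}(w_y,1)$. A point of the hull of the $v_A$ has the form $u=(sw,s)$ with $s\ge0$ and $w\in W$. Every distribution on reports that represents $u$ has expected set size $s$.

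Let $P_y\le1$ be the largest probability of including $y$ under such a distribution, so that $E_y(u)=1-P_y+\theta s$. If $s>0$, the inclusion probabilities divided by $s$ form a representation of $w$. Hence $P_y\le s\,m_y(w)$, and this also holds when $s=0$. Applying (2) with $\pi_y=\min\{p_y,\theta\}/\theta$ gives

$$\sum_yp_yP_y\le\sum_y(p_y-\theta)_++\sum_y\min\{p_y,\theta\}P_y\le\sum_y(p_y-\theta)_++\theta s.$$

Thus $p\cdot E(u)$ is at least the Bayes risk, and Lemma 1 gives a polyhedral embedding in dimension $d_k(n)+1$. ∎
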